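\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Rf}{R_{\sf fix}}
\newcommand{\Rs}{R_{\sf seq}}
\newcommand{\tth}{\widetilde{\theta}}

\title{Minimax Rates for Partial Rankings\\ Beyond Finite Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a global preference can be inferred from partial rankings under Thurstone models whose noise density has a sharp edge, and hence infinite Fisher information. Suppose there are $n$ items, each user ranks $k$ of them, and each item is ranked $d$ times on average. For uniform or exponential noise, the minimax squared error per item is, up to logarithmic factors, $d^{-2}+d^{-1}k^{-2/3}$ if items are assigned to users in advance, and $d^{-2}+d^{-1}k^{-1}+d^{-1}(nk)^{-1/3}$ if they are assigned sequentially. We obtain the corresponding rates for edges of every order $\alpha\in[1,2)$ and all $n,k,d$, and attain them in polynomial time. The rates show how long rankings must be to match an oracle who sees the hidden utilities. In contrast with the Plackett-Luce model, longer rankings and sequential assignment both bring polynomial gains, and breaking rankings into independent pairs causes a polynomial loss.
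\end{abstract}

\section{Introduction}

In rank aggregation, many users each order a subset of the items, and the goal is to recover the preference of the population. The Thurstone model explains such data by hidden utilities: a user perceives each item's preference plus noise, and reports only the order of the perceived values. A basic question is how much is lost by observing the order in place of the values.

Hajek, Oh and Xu \cite{HOX14} approached this question through an oracle who reveals the utilities. If the noise density $\mu$ has Fisher information $I(\mu)$ and each item is ranked $d$ times, their oracle lower bound on the squared error per item is of order $1/(dI(\mu))$. For the Plackett-Luce model, where the noise is Gumbel, they matched it up to a logarithmic factor. Three conclusions follow. Only the total number of item assignments matters, a random assignment is as good as any, and rankings may be broken into independent pairwise comparisons at little cost.

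These conclusions rest on the finiteness of $I(\mu)$: pairwise comparisons already give an error of about $1/d$, and the oracle can do no better. But $I(\mu)$ is infinite for some of the simplest noise distributions, including the uniform and the exponential, the latter being the basis of the exponomial choice model \cite{AS16}. There the oracle achieves $1/d^2$, and pairwise comparisons still give $1/d$. Our first goal is to locate the error of $k$-way rankings in this gap. The second is to find the best way of assigning items to users, and the third is to quantify the cost of rank breaking. All three conclusions above turn out to fail, and the answers involve an exponent that appears neither in the oracle problem nor in the pairwise one.

\paragraph*{Notation.}
Let $[n]=\{1,\dots,n\}$ and let $\ones$ be the all-one vector. The positive constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the density $\mu$ and the dynamic range $b$ introduced below. For a nonnegative function $\nu$, let $I(\nu)=\int(\nu')^2/\nu$ if $\nu$ is absolutely continuous on $\mathbb{R}$, and $I(\nu)=\infty$ otherwise.

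\subsection{Problem setup}

There are $n$ items and $m$ users. For a fixed $b>0$, the preference vector $\theta^*$ belongs to $\Theta_b=\{\theta\in[-b,b]^n:\sum_i\theta_i=0\}$. User $j$ ranks a set $S_j$ of $k$ items, where $2\le k\le n$. Let $d_i$ be the number of users who rank item $i$, and let $d=mk/n\ge1$ be the average of the $d_i$.

\begin{definition}[Thurstone model]
A user who is assigned $S$ draws utilities $U_i=\theta_i^*+\varepsilon_i$ for $i\in S$, and reports their order $\sigma$. The noise variables are independent across items and users, with a known density $\mu$ and CDF $F$.
\end{definition}

\begin{definition}[Edge of order $\alpha$]\label{def:edge}
Let $1\le\alpha<2$. The density $\mu$ has an edge of order $\alpha$ if it is positive and locally Lipschitz on an interval $(0,A)$ with $2b<A\le\infty$, vanishes elsewhere, and satisfies the following for some $x_0>0$.
\begin{enumerate}
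\item For $0<x<x_0$, we have $\mu(x)\asymp x^{\alpha-1}$ and $|\mu'(x)|\lesssim x^{\alpha-2}$.
\item If $A=\infty$, then $\int_{x_0}^\infty(\mu')^2/\mu<\infty$. If $A<\infty$, then for $0<x<x_0$ we have $\mu(A-x)\lesssim x^{\alpha-1}$ and $\mu'(A-x)^2/\mu(A-x)\lesssim x^{\alpha-3}$.
\end{enumerate}
\end{definition}

We assume throughout that $\mu$ has an edge of order $\alpha$. The second condition says that the left edge is the sharper one; reversing the rankings covers the opposite case. The condition $2b<A$ ensures that any item can beat any other. The uniform, exponential, truncated normal and Pareto densities have $\alpha=1$. The gamma and Weibull densities with shape $\alpha$, and the beta densities with parameters $\alpha\le\alpha'$, have order $\alpha$. A power-law edge with $\alpha<1$ makes the density unbounded, and one with $\alpha>2$ has finite Fisher information.

An assignment scheme is \emph{fixed} if $S_1,\dots,S_m$ are chosen, possibly at random, before any ranking is seen. The \emph{random assignment} chooses them independently and uniformly. A scheme is \emph{sequential} if $S_j$ may depend on the rankings of users $1,\dots,j-1$. Define
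\[
\Rf=\inf_{\text{fixed schemes}}\ \inf_{\widehat\theta}\ \sup_{\theta^*\in\Theta_b}\frac1n\,\E\|\widehat\theta-\theta^*\|_2^2,
\]
and define $\Rs\le\Rf$ in the same way with sequential schemes.

\paragraph*{Summary of main results.}
For $N\in\{k,n\}$, define the \emph{resolution}
\begin{equation}\label{eq:delta}
\delta_N=\max\big\{(Nk)^{-1/(2+\alpha)},\ k^{-1/\alpha}\big\},\qquad\text{so that}\qquad\delta_k=k^{-2/(2+\alpha)}.
\end{equation}
Theorems \ref{thm:oracle} and \ref{thm:lower} give lower bounds and Theorem \ref{thm:upper} gives upper bounds. Together they show that for all $n,k,d$, up to powers of $\log(nd)$,
\begin{equation}\label{eq:main}
\Rf\approx d^{-2/\alpha}+\frac{k^{-2(2-\alpha)/(2+\alpha)}}{d},\qquad
\Rs\approx d^{-2/\alpha}+\frac{(nk)^{-(2-\alpha)/(2+\alpha)}+k^{-(2-\alpha)/\alpha}}{d}.
\end{equation}
In each rate the first term is the oracle's error. The second, of order $\delta_N^{2-\alpha}/d$, is the price of seeing only orders. Formally setting $\alpha=2$ recovers the rate $1/d$ of \cite{HOX14}.

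The exponent has a short explanation. A ranking is unchanged by an increasing deformation of the utility axis. To move one utility by $\delta$, deform a window of length $\ell$ around it. In squared Hellinger distance, stretching the other utilities costs $k\delta^2/\ell$. In addition, each item whose edge falls in the window costs $\delta^\alpha$. If the preferences are spread out, a fixed scheme has about $k\ell$ such items, whereas a sequential scheme can gather $\min\{n\ell,k\}$ of them. The resolution is the largest $\delta$ for which some $\ell$ keeps the total cost bounded.

\subsection{Related Work}

Most finite-sample theory concerns the Bradley-Terry and Plackett-Luce models; see \cite{NOS17,HOX14,KO16,HX25} and the survey \cite{FHLX26}. Shah et al.\ \cite{Shah16} treat pairwise comparisons with general link functions, and find that ordinal and cardinal measurements have the same error scaling under Gaussian noise. Computation of the maximum likelihood estimator in general Thurstone models is studied in \cite{APX12}. Finding the best item, or the order of the items, is studied in \cite{SG20,AMM26}, with sample complexities that scale as the inverse square of the accuracy.

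The closest work is that of Vojnovi\'c and Yun \cite{VY17}, in which each user reports only a top choice. They discovered that for some noise distributions a choice among $k$ items can be worth on the order of $k^2$ pairwise comparisons. This factor comes from the sensitivity of the choice probabilities at equal preferences. We compare it with our bounds in Section \ref{sec:main}.

When the utilities are observed, the rate $d^{-2/\alpha}$ is classical \cite{IH81}. The efficiency of ranks in regular problems of fixed dimension is also classical \cite{HS67,BR97}, and rank tests for non-regular families are studied in \cite{JM90}. Those tests concern nearly identically distributed observations, whereas the exponents in \eqref{eq:main} arise from the interaction of many edges at different unknown locations. To our knowledge neither rate in \eqref{eq:main} was known for any $\alpha<2$.

\section{Main results}\label{sec:main}

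We state the two lower bounds, describe an estimator that matches them, and then draw the consequences for rank breaking.

\subsection{Oracle lower bound}

The first bound adapts the classical two-point argument \cite{IH81} to our setting.

\begin{theorem}\label{thm:oracle}
$\Rs\gtrsim d^{-2/\alpha}$, and this remains true if users reveal their utilities.
\end{theorem}

The oracle attains this rate by assigning items evenly and estimating each preference by the smallest utility of that item, truncated to $[-b,b]$.

\subsection{Ordinal lower bound}

The second bound accounts for the information destroyed by ranking.

\begin{theorem}\label{thm:lower}
With $\delta_N$ as in \eqref{eq:delta},
\[
\Rf\gtrsim\frac{\delta_k^{2-\alpha}}{d},\qquad\Rs\gtrsim\frac{\delta_n^{2-\alpha}}{d\log^2(nd)}.
\]
The first bound holds for every fixed scheme with $|S_j|\le k$ and $\sum_j|S_j|\le nd$.
\end{theorem}

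\paragraph*{Comparison to previous work}
Like \cite[Theorem 1]{HOX14}, the proof combines a genie with the van Trees inequality. Our genie reveals the other items' preferences and keeps the utilities hidden, so the main task is to bound the Fisher information of the ranking itself. For $\alpha=1$, the theorem says that under a fixed scheme an entire $k$-way ranking is worth $O(k^{5/3})$ pairwise comparisons. Thus a gain of order $k^2$, as in \cite{VY17}, cannot hold uniformly over a fixed dynamic range for such schemes.

\subsection{Upper bound}\label{sec:alg}

\begin{theorem}\label{thm:upper}
The estimator described below satisfies
\[
\sup_{\theta^*\in\Theta_b}\frac1n\,\E\|\widehat\theta-\theta^*\|_2^2\lesssim\Big(d^{-2/\alpha}+\frac{\delta_N^{2-\alpha}}{d}\Big)\log^{13}(nd),
\]
with $N=k$ under the random assignment, and with $N=n$ under a sequential scheme that uses $O(\log(nd))$ rounds.
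\end{theorem}

The estimator holds contests for the lowest utility within groups of similar items. Members of a group need not be close enough for a fair contest, so each receives a handicap. The handicap is measured on a \emph{ruler}, a set of low-preference items whose positions in the ranking serve as marks on the utility axis. Contests correct the errors within a group, and Borda counts correct the group's average error.

\paragraph*{Pilot estimate.}
Let $\Gamma(x)=\P[x+\varepsilon_1>\varepsilon_2]$. Let $\bar\Gamma$ agree with $\Gamma$ on $[-2b,2b]$ and continue along its tangents outside, and put $\beta_i(\theta)=\frac1{n-1}\sum_{l\ne i}\bar\Gamma(\theta_i-\theta_l)$. Give the first $\lfloor m/2\rfloor$ users uniformly random sets. The score of item $i$ for a user is the number of items ranked below it divided by $k-1$, or zero if $i$ is not assigned. Let $\widehat\beta_i$ be $n/k$ times the average score. The pilot is the vector $\tth\perp\ones$ for which $\beta(\tth)-\widehat\beta$ is a multiple of $\ones$.

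\paragraph*{Refinement.}
Let $L=\max\{L_0,\log(nd)\}$. The constants $L_0$ and $s_1,s_2,\kappa\in(0,1)$ are chosen in the proof. The estimate $\tth$ is refined in stages. Each stage has a real parameter $g$, the size of a contest, which determines
\begin{equation}\label{eq:par}
\tau=g^{-1/\alpha},\quad\eta=L^3\tau\sqrt{\frac gd},\quad\phi=L^6\Big(\frac{\sqrt g}{\tau\sqrt{Nk}}+\frac gk\Big),\quad\ell=\frac{Lg}{\phi N},\quad q=\Big\lceil\frac{gn}{N}\Big\rceil.
\end{equation}
Here $\eta$ is the current accuracy. We start with $g=L^4$, and after each stage we increase $g$ by the constant factor that multiplies $\eta$ by $1-\kappa$. Stages are run as long as
\begin{equation}\label{eq:adm}
g\le d/L^6\qquad\text{and}\qquad\phi\le1/L.
\end{equation}
A stage works with a set $\calA$ of active items, initially $[n]$, and with $\lfloor m/L^2\rfloor$ fresh users.

\begin{enumerate}
\item \emph{Ruler and groups.} The ruler $B$ consists of the $\lceil\phi n\rceil$ active items with the smallest estimates. Let $y_0=\max_{l\in B}\tth_l$. Cut $[y_0,\infty)$ into $\lceil L^3\rceil$ \emph{near} cells of length $\tau$, followed by \emph{far} cells of the form $[y,y+\ell(y-y_0))$. Split the items of $\calA\setminus B$ whose estimates lie in a common cell into groups of size $q$, with fewer than $q$ left over. Stop if fewer than $n/2$ items are grouped.

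\item \emph{Contestants.} For a user with set $S$, let $B_S=B\cap S$, and define $G_S\subseteq G$ for each group $G$ as follows. If $N=k$, then $S$ is uniform, and $G_S=G\cap S$. If $N=n$, then $S$ is the union of $\lfloor k/(4q)\rfloor$ distinct uniformly chosen groups and an independent uniform set of $\lfloor k/2\rfloor$ items, padded to size $k$. In this case $G_S=G$ for the chosen groups and $G_S=\emptyset$ for the others. In both cases, reset $G_S$ to $\emptyset$ unless
\begin{equation}\label{eq:sizes}
g/2\le|G_S|\le2g\qquad\text{and}\qquad|B_S|\ge\phi k/4.
\end{equation}

\item \emph{Contests.} Let $i\in G_S$. In a near cell, $T_i$ is the indicator that $i$ is ranked last within $G_S$. In a far cell with left end $y$, let $Q_j$ be the number of items of $B_S$ ranked below $j$, and put
\[
\lambda=\sum_{l\in B_S}\mu(y-\tth_l),\qquad Z_j=\frac1\lambda\Big(Q_j-\sum_{l\in B_S}F(\tth_j-\tth_l)\Big),\qquad T_i=\frac{e^{-Z_i/\tau}}{\sum_{j\in G_S}e^{-Z_j/\tau}}.
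\]
In both cases let $W_i$ be the number of active items ranked below $i$, divided by $k$.

\item \emph{Update.} For each observed ranking $\sigma$, simulate an independent ranking $\sigma'$ of the same set with parameter $\tth$. For each group $G$ and $i\in G$, compute
\[
X_i=\frac{n\tau g}{k}\ind{i\in G_S}\big(T_i(\sigma')-T_i(\sigma)\big),\qquad Y_G=\frac{n}{kq}\sum_{j\in G_S}\big(W_j(\sigma)-W_j(\sigma')\big).
\]
Add $s_1\bar X_i+s_2\bar Y_G$ to $\tth_i$, where bars denote averages over the users of the stage. The ruler and the leftover items \emph{retire}: they leave $\calA$ and keep their estimates.
\end{enumerate}
The output $\widehat\theta$ is the Euclidean projection of the final $\tth$ onto $\Theta_b$. Given routines for evaluating $\mu,F,\Gamma$ and sampling the noise, the computation takes polynomial time. The use of $\sigma'$ follows the method of simulated moments \cite{McF89}.

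\paragraph*{Comparison to previous work}
As in \cite{HOX14}, the random assignment is nearly optimal among fixed schemes. However, for a given budget $mk$ the error now depends on $k$. Up to logarithmic factors, rankings match the oracle if and only if $\delta_N\lesssim d^{-1/\alpha}$. For fixed schemes this means $k\gtrsim d^{1/2+1/\alpha}$, which is $k\gtrsim d^{3/2}$ for uniform noise. For sequential schemes it means $k\gtrsim d$ and $nk\gtrsim d^{1+2/\alpha}$. If $\alpha=1$, $n\ge k^2$ and $d\ge k$, then sequential assignment improves on every fixed scheme by a factor of about $k^{1/3}$. It then recovers the $k^2$ gain of \cite{VY17} over all of $\Theta_b$.

We have not optimized the powers of the logarithm, and we do not know whether the maximum likelihood estimator attains these rates.

\subsection{Rank breaking lower bound}

The independence-preserving breaking of \cite{HOX14} keeps only the comparisons within $\lfloor k/2\rfloor$ disjoint pairs of each set, chosen without looking at the ranking. The resulting data come from a fixed scheme with sets of size two. Theorems \ref{thm:lower} and \ref{thm:upper} therefore give the following.

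\begin{corollary}
Under any fixed scheme, every estimator based on the independence-preserving breaking has worst-case squared error per item at least $c/d$. This exceeds $\Rf$ by a factor of at least
\[
c\,\min\big\{k^{2(2-\alpha)/(2+\alpha)},\ d^{2/\alpha-1}\big\}\big/\log^{13}(nd).
\]
\end{corollary}

\section{Proofs}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is subadditive over products and does not increase when the observation is processed. Let $r(x)$ be the distance from $x$ to the nearest finite endpoint of $(0,A)$, and fix $b'\in(2b,A)$. Definition \ref{def:edge} implies
\begin{gather}
\mu(x)\lesssim\min\{1,r(x)^{\alpha-1}\},\qquad\int_{r\ge t}\frac{(\mu')^2}{\mu}\lesssim t^{\alpha-2}\quad(0<t\le1),\label{eq:F1}\\
\mu(x)\asymp x^{\alpha-1},\qquad|\mu'(x)|\lesssim\mu(x)/x\quad(0<x\le b').\label{eq:F2}
\end{gather}
In particular $F(x)\asymp\min\{1,x^\alpha\}$ for $x>0$.

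Both lower bounds use the following reduction. Draw $\xi_1,\dots,\xi_n$ independently from a prior on $[-b/2,b/2]$ and let $\theta^*=\xi-\frac1n(\sum_l\xi_l)\ones\in\Theta_b$. Rankings have the same law under $\xi$ and $\theta^*$. If a genie reveals $\xi_{-i}=(\xi_l)_{l\ne i}$, then $\theta^*_i$ is a known affine function of $\xi_i$ with slope $1-1/n\ge1/2$. Hence $\E(\widehat\theta_i-\theta_i^*)^2$ is at least a quarter of the Bayes risk for $\xi_i$ given $\xi_{-i}$ and the rankings. We condition on any randomization used by the scheme.

\subsection{Proof of Theorem \ref{thm:oracle}}

The following estimate is also needed for Theorem \ref{thm:lower}.

\begin{lemma}\label{lem:shift}
Let $v=\sqrt\mu$ and suppose $|\Phi(x)-x|\le t\le1$ for all $x$. Then $\int(v\circ\Phi-v)^2\lesssim t^\alpha$. If moreover $\Phi$ maps an interval $J$ into itself and is the identity outside $J$, and $r\ge\ell$ on $J$ for some $\ell\in(0,1]$, then the integral is $O(t^2\ell^{\alpha-2})$.
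\end{lemma}
\begin{proof}
By \eqref{eq:F1}, points with $r(x)\le2t$ contribute $O(t^\alpha)$. At any other point, the integrand is at most $t$ times the integral of $(v')^2$ between $x$ and $\Phi(x)$. By Fubini's theorem these points contribute at most $2t^2\int_{r\ge t}(v')^2\lesssim t^\alpha$. In the second case the same argument applies on all of $J$ and gives $2t^2\int_J(v')^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Let the prior be uniform on $\{0,t\}$, where $t=cd^{-1/\alpha}$. Generate in advance the sequence of utilities $\xi_i+\varepsilon$ that each item $i$ would receive. By Lemma \ref{lem:shift}, for small $c$ the two possible laws of the first $\lfloor16d\rfloor$ utilities of $i$ are within total variation distance $1/2$. A test of $\xi_i$ based on them, on $\xi_{-i}$ and on all utilities of the other items errs with probability at least $1/4$. These data determine the whole experiment unless $d_i>16d$. At least half of the items have $\E d_i\le2d$, and thus $\P[d_i>16d]\le1/8$. For these items every test errs with probability at least $1/8$, so the Bayes risk is at least $t^2/32$.

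If users reveal their utilities, the common shift matters, and we use instead the paired prior of \cite{HOX14}: let $\theta^*_{2i-1}=-\theta^*_{2i}$ be independent and uniform on $\{0,t\}$, with $\theta^*_n=0$ if $n$ is odd. The same argument applies to each pair, with a larger constant in place of $16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Fix $\xi\in[-b/2,b/2]^n$, a set $S$ with $|S|\le k$, and $i\in S$. Let $P_u$ be the law of the ranking of $S$ when $U_i$ is set equal to $u$ and $U_l=\xi_l+\varepsilon_l$ for $l\ne i$. The first lemma limits how precisely a ranking locates a utility.

\begin{lemma}\label{lem:warp}
If $0<\ell\le1$ and $|u'-u|\le t\le\ell/2$, then
\[
H^2(P_u,P_{u'})\lesssim\frac{kt^2}{\ell}+t^\alpha\,\big|\{l\in S\setminus\{i\}:r(u-\xi_l)\le2\ell\}\big|.
\]
\end{lemma}
\begin{proof}
Let $\Phi(x)=x+(u'-u)(1-|x-u|/\ell)_+$. This increasing bijection preserves $J=[u-\ell,u+\ell]$ and sends $u$ to $u'$. Thus $(u',(U_l)_l)$ and $(u,(\Phi^{-1}(U_l))_l)$ have the same ranking. It follows that $H^2(P_u,P_{u'})$ is at most the sum over $l$ of the squared Hellinger distances between $U_l$ and $\Phi^{-1}(U_l)$. With $v_l=\sqrt{\mu(\cdot-\xi_l)}$, the $l$th term is
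\[
\int\big((v_l\circ\Phi)\sqrt{\Phi'}-v_l\big)^2\le2\int_J(v_l\circ\Phi)^2(\sqrt{\Phi'}-1)^2+2\int(v_l\circ\Phi-v_l)^2.
\]
The first integral on the right is $O(t^2/\ell)$, since $\mu$ is bounded and $|\Phi'-1|\le t/\ell$. By Lemma \ref{lem:shift}, the second is always $O(t^\alpha)$, and it is $O(t^2\ell^{\alpha-2})=O(t^2/\ell)$ if $r(u-\xi_l)>2\ell$.
\end{proof}

Let $\calI_i(\xi,S)$ be the Fisher information about $\xi_i$ in a ranking of $S$. Write $M(S,z)$ for the number of $l\in S\setminus\{i\}$ with $|\xi_l-\xi_i|\le z$, and put $\ell_0=\min\{1,b/3\}$.

\begin{lemma}\label{lem:fisher}
With $t$ ranging over $\ell_0/2,\ell_0/4,\dots$,
\begin{equation}\label{eq:fisher}
\calI_i(\xi,S)\lesssim1+\sum_tt^{\alpha-2}\min\Big\{1,\ \inf_{2t\le\ell\le\ell_0}\Big(\frac{kt^2}{\ell}+t^\alpha M(S,3\ell)\Big)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose Lipschitz functions $\chi$ whose squares sum to one on $(0,A)$ as follows. For each $t$ and each finite endpoint $e$ there is one function, supported where $t/4\le|x-e|\le t$, with $|\chi'|\lesssim1/t$. One further function vanishes near the endpoints and has a compactly supported derivative. This splits $\mu$ into pieces $\nu=\mu\chi^2$. Since $I(\nu)\le2\int\chi^2(\mu')^2/\mu+8\int\mu(\chi')^2$, the pieces at scale $t$ have $I(\nu)\lesssim t^{\alpha-2}$, and the last piece has $I(\nu)\lesssim1$.

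The probability of the ranking $\sigma$ is $p(\sigma)=\sum_\nu p_\nu(\sigma)$, where $p_\nu(\sigma)=\int\nu(x)P_{\xi_i+x}(\sigma)\,dx$. Since $\mu$ is bounded, $P_u(\sigma)$ is Lipschitz in $u$. We may therefore differentiate in $\xi_i$ term by term, and $\dot p_\nu(\sigma)=-\int\nu'(x)P_{\xi_i+x}(\sigma)\,dx$. Two applications of the Cauchy-Schwarz inequality give
\[
\calI_i(\xi,S)\le\sum_\nu\calI_\nu,\qquad\text{where}\quad\calI_\nu:=\sum_\sigma\frac{\dot p_\nu(\sigma)^2}{p_\nu(\sigma)}\le I(\nu).
\]

We next improve this bound for a piece at scale $t$. Let $w_\sigma(x)=\sqrt{P_{\xi_i+x}(\sigma)}$ and $\bar w_\sigma=\int\nu w_\sigma/\int\nu$. Because $\int\nu'=0$,
\[
\dot p_\nu(\sigma)^2=\Big(\int\nu'\,(w_\sigma^2-\bar w_\sigma^2)\Big)^2\le\int\frac{(\nu')^2}{\nu}(w_\sigma-\bar w_\sigma)^2\int\nu\,(w_\sigma+\bar w_\sigma)^2.
\]
The last integral is at most $4p_\nu(\sigma)$. Dividing by $p_\nu(\sigma)$, summing over $\sigma$ and using Jensen's inequality, we obtain
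\[
\calI_\nu\le4I(\nu)\sup\big\{H^2(P_u,P_{u'}):u,u'\in\xi_i+\operatorname{supp}\nu\big\}.
\]
Here $|u-u'|\le t$ and $|u-\xi_i-e|\le t$. An item $l$ counted in Lemma \ref{lem:warp} therefore satisfies $|\xi_i+e-\xi_l-e'|\le3\ell$ for some endpoint $e'$. Since $|\xi_i-\xi_l|\le b$, $3\ell\le b$ and $A>2b$, this forces $e'=e$. So the count is at most $M(S,3\ell)$, and \eqref{eq:fisher} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Use the prior density $\frac2b\cos^2(\pi x/b)$ on $[-b/2,b/2]$, whose Fisher information is $4\pi^2/b^2$. All ranking probabilities are positive and Lipschitz in $\xi_i$, and the scores of successive users are martingale differences. We apply the van Trees inequality \cite{GL95} given $\xi_{-i}$, and then Jensen's inequality. The Bayes risk for $\xi_i$ is thus at least
\[
\frac1{K_i+4\pi^2/b^2},\qquad\text{where}\quad K_i=\E\sum_{j:\,i\in S_j}\calI_i(\xi,S_j).
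\]
By convexity it suffices to bound the average of the $K_i$. For any $\delta\le1$, the constant term and the terms with $t>c\delta$ in \eqref{eq:fisher} sum to $O(\delta^{\alpha-2})$. We take $c$ small enough that all choices of $\ell$ below lie in $[2t,\ell_0]$.

\medskip\noindent{\bf Fixed schemes.} Let $\delta=\delta_k$. For $t\le c\delta$ take $\ell=t^{1-\alpha/2}$. Since $S$ does not depend on $\xi$, we have $\E M(S,3\ell)\lesssim k\ell$. The expected sum of these terms is at most a constant times
\[
k\sum_{t\le c\delta}t^{3\alpha/2-1}\lesssim k\delta^{3\alpha/2-1}=\delta^{\alpha-2}.
\]
Hence $K_i\lesssim d_i\delta^{\alpha-2}$, which proves the first bound.

\medskip\noindent{\bf Sequential schemes.} Let $\delta=\delta_n$. By \eqref{eq:delta},
\[
k\delta\ge1,\qquad k\delta^2\le1,\qquad\delta^\alpha\min\{k,nk\delta^2\}=1.
\]
For $(nd)^{-4}\le t\le c\delta$ take $\ell=2k\delta t$. Since $\alpha\ge1$, each of these $O(\log(nd))$ terms is at most $\delta^{\alpha-2}(1+\delta^\alpha M)$, where $M=\min\{k,M([n],6k\delta^2)\}$. For smaller $t$ take $\ell=t^{1-\alpha/2}$ and replace $S$ by $[n]$. As in the fixed case, the resulting terms have a sum $\Xi$ with $\E\Xi\lesssim n(nd)^{-2}$. Therefore, simultaneously for all $S$,
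\[
\calI_i(\xi,S)\lesssim\delta^{\alpha-2}(1+\delta^\alpha M)\log(nd)+\Xi.
\]
By the Chernoff bound, $M([n],6k\delta^2)\lesssim nk\delta^2+\log(nd)$ with probability at least $1-(nd)^{-2}$. On this event $\delta^\alpha M\lesssim\log(nd)$. Since always $\delta^\alpha M\le n$ and $d_i\le nd$, we obtain $K_i\lesssim\delta^{\alpha-2}(1+\E d_i)\log^2(nd)$. Averaging over $i$ proves the second bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We may assume $d\ge L^6$, since otherwise $L^{13}d^{-2/\alpha}\ge1$ and the loss per item is at most $4b^2$. The implicit constants in the lemmas below do not depend on $L_0$, which is chosen last and sufficiently large. The derivative $\Gamma'(x)=\int\mu(u)\mu(u+x)\,du$ is bounded, continuous and positive on $(-A,A)$, so $\Gamma'\asymp1$ on $[-b',b']$. We write $\Delta=\theta^*-\tth$ for the current error.

\begin{lemma}\label{lem:pilot}
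The pilot is well defined. With probability at least $1-e^{-3L}$, its error satisfies $\max_i\Delta_i-\min_i\Delta_i\lesssim\sqrt{L/d}$.
\end{lemma}
\begin{proof}
The function $\bar\Gamma-1/2$ is odd, and $\bar\Gamma'\asymp1$. Hence $\beta-\ones/2$ is the gradient of a shift-invariant function that is strongly convex on $\ones^\perp$. This gives existence and uniqueness. We have $\E\widehat\beta=\beta(\theta^*)$, and each score lies in $[0,1]$ and has second moment at most $k/n$. Bernstein's inequality gives $\|\widehat\beta-\beta(\theta^*)\|_\infty\lesssim\sqrt{L/d}$ with the stated probability. Finally, $\beta_i(\theta^*)-\beta_i(\tth)=\sum_{l\ne i}\omega_{il}(\Delta_i-\Delta_l)$ with $\omega_{il}\gtrsim1/n$. Evaluate this identity at the largest and the smallest coordinate of $\Delta$, and subtract.
\end{proof}

The next formula differentiates the mean of a rank statistic without differentiating $\mu$.

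\begin{lemma}\label{lem:cross}
Let $\psi$ be a function of the ranking of $S$, and let $\E_s$ denote expectation under $\theta^s=\tth+s\Delta$. Let $D_{jl}\psi$ be the value of $\psi$ when $l$ is moved to just below $j$, minus its value when $l$ is moved to just above $j$. Then
\[
\frac{d}{ds}\E_s\psi=\sum_{\{j,l\}\subseteq S}(\Delta_j-\Delta_l)\,\E_s\big[\mu(U_j-\theta_l^s)D_{jl}\psi\big],
\]
where each pair is counted once, in either order.
\end{lemma}
\begin{proof}
The probability of $U_{i_1}<\dots<U_{i_k}$ is the probability that $\varepsilon_{i_a}-\varepsilon_{i_{a+1}}<\theta_{i_{a+1}}-\theta_{i_a}$ for all $a<k$. Let $l=i_a$ and $j=i_{a+1}$. The partial derivative in the $a$th threshold is the expectation of $\mu(U_j-\theta_l)$ on the event that the items other than $l$ are in the prescribed order. It is continuous in $\theta$, because $\mu$ is bounded and translation is continuous in $L^1$. The order obtained by exchanging $j$ and $l$ has the same partial derivative in its $a$th threshold, and that threshold moves in the opposite direction. Apply the chain rule and sum over all orders.
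\end{proof}

We now analyze one stage, conditionally on the past. Assume that \eqref{eq:adm} holds and that the errors of the active items lie in an interval of length $\eta$. All statistics of the stage involve only active items, and translating $\theta^*$ does not change their law. We may thus assume $|\Delta_i|\le\eta$ on $\calA$. The active coordinates of $\theta^s$, for $0\le s\le1$, span an interval of length at most $2b+\eta$. From \eqref{eq:par} and \eqref{eq:adm},
\begin{equation}\label{eq:rel}
\eta\le\tau\le L^{-2},\qquad\frac1\tau\le g\le e^L,\qquad\ell\le L^{-5},\qquad\phi k\ge L^6g,\qquad\frac{\phi k\tau^2}{\ell}\ge L^{11}.
\end{equation}

The following lemma is the main step. It shows that a contest responds to the errors of its contestants, while the errors of the ruler cancel to leading order.

\begin{lemma}\label{lem:contest}
Fix $S$ and $G_S$ satisfying \eqref{eq:sizes}, and let $i\in G_S$. Then $\E_sT_i\lesssim1/g$ for $0\le s\le1$, and
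\[
\tau g\,(\E_0T_i-\E_1T_i)=\sum_{j\in G_S\setminus\{i\}}a^S_{ij}(\Delta_i-\Delta_j)+O(\eta/L),\qquad\text{where}\quad a_{ij}^S\gtrsim\frac1g,\quad\sum_ja_{ij}^S\lesssim1.
\]
\end{lemma}
\begin{proof}
{\bf Case of a near cell $[y,y+\tau)$.} By Lemma \ref{lem:cross},
\[
-\frac d{ds}\E_sT_i=\sum_{j\in G_S\setminus\{i\}}(\Delta_i-\Delta_j)\int\mu(u-\theta_i^s)\mu(u-\theta_j^s)\prod_{l\in G_S\setminus\{i,j\}}\big(1-F(u-\theta_l^s)\big)\,du.
\]
All parameters here lie in $[y-\tau,y+2\tau]$. Write $u=y+2\tau+\tau x$, where $x\ge-3$. Each density is $O(\tau^{\alpha-1}(x+3)^{\alpha-1})$, and the product is at most $\exp(-c\min\{x_+^\alpha,g\})$. So the integral is $O(\tau^{2\alpha-1}+e^{-cg})$. For $1\le x\le2$, each density is at least $c\tau^{\alpha-1}$ and the product is at least $(1-C/g)^{2g}\gtrsim1$. The integral is therefore of order $\tau^{2\alpha-1}=1/(\tau g^2)$, and integrating over $s$ gives the identity. The same upper bound with one density gives $\E_sT_i\lesssim\tau^\alpha=1/g$.

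\medskip\noindent{\bf Case of a far cell $[y,y+\ell w)$, where $w=y-y_0\ge L^3\tau$.} We proceed in three steps.

\emph{Step 1: accuracy of the ruler.} Consider the window $J=[y-\tau,\,y+\ell w+2L^2\tau]$, whose length is $O(w/L)$. For $x\in J$ and $l\in B_S$, the numbers $x-\theta_l^s$ and $y-\tth_l$ lie in $[w/2,b']$ and differ by $O(w/L)$. By \eqref{eq:F2},
\begin{equation}\label{eq:flat}
\mu(x-\theta_l^s)=\big(1+O(1/L)\big)\mu(y-\tth_l),\qquad\lambda\gtrsim|B_S|w^{\alpha-1}.
\end{equation}
Since $\tau\le w\lesssim1$, \eqref{eq:rel} gives $\lambda\tau\gtrsim\phi k/g\ge L^6$ and $\lambda\tau^2/(\ell w)\gtrsim L^{11}$. Consequently $\lambda\tau^2/|J|\gtrsim L^4$.

Let $Q(x)=|\{l\in B_S:U_l<x\}|$, so that $Q_j=Q(U_j)$, and let $\Lambda_s(x)=\E_sQ(x)$. The increments of $Q$ within $J$ are sums of independent indicators, with variance $O(\lambda|J|)$. Apply Bernstein's inequality on a grid of spacing $\tau$, which has $O(e^L)$ points, and use monotonicity between grid points. This gives an event $\Omega$, determined by the ruler's utilities and of probability at least $1-e^{-cL^4}$, on which
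\[
Q(x)-\Lambda_s(x)=Q(y)-\Lambda_s(y)+O(\lambda\tau)\qquad\text{for all }x\in J.
\]
Put $\zeta=(Q(y)-\Lambda_s(y))/\lambda$, and $e_j=\min\{\varepsilon_j/\tau,L^2\}$ for $j\in G_S$. Then $\theta_j^s+\tau e_j\in J$. By \eqref{eq:flat}, $\Lambda_s$ has slope between $\lambda/2$ and $2\lambda$ on $J$, and $\Lambda_s(\tth_j)-\Lambda_0(\tth_j)=O(\lambda\eta)$. Recall that $\lambda Z_j=Q(U_j)-\Lambda_0(\tth_j)$ and that $Q$ is nondecreasing. Thus, on $\Omega$,
\begin{equation}\label{eq:Z}
\frac{Z_j-\zeta}{\tau}\ge\frac{e_j}2-C\quad\text{always},\qquad\frac{Z_j-\zeta}{\tau}\le2e_j+C\quad\text{if }e_j<L^2.
\end{equation}
The common shift $\zeta$ may be much larger than $\tau$, but it cancels from $T_i$.

\emph{Step 2: moments of the contest.} We claim that for distinct $i,j\in G_S$,
\begin{equation}\label{eq:mom}
\E_sT_i\lesssim\frac1g,\qquad\E_s\big[T_i\ind{e_i=L^2}\big]\le e^{-cL^2},\qquad\E_s[T_iT_j]\gtrsim\frac1{g^2}.
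\end{equation}
Let $e_*=\min_{j\in G_S\setminus\{i\}}e_j$. It is independent of $e_i$, and $\P[e_*>x]\le e^{-cx^\alpha}$ for all $x>0$. The event $\Omega\cap\{e_*\le L^2/8\}$ fails with probability at most $e^{-cL^2}$. On this event, \eqref{eq:Z} gives $T_i\le\min\{1,C\exp(2e_*-e_i/2)\}$, which proves the second claim. Integrating over $\varepsilon_i$, whose density is $O(x^{\alpha-1})$, gives
\[
\E_sT_i\lesssim\tau^\alpha\,\E(1+e_*)^\alpha+e^{-cL^2}\lesssim1/g.
\]
For the third claim, note that $\E\exp(-e_l/2)\lesssim1/g$. By Markov's inequality, the sum of $\exp(-e_l/2)$ over $l\in G_S\setminus\{i,j\}$ is at most $C$ with probability at least $1/2$. This event, the event $\Omega$ and the event $\{e_i,e_j\le1\}$ are independent, and the last has probability at least $c/g^2$. On their intersection, \eqref{eq:Z} gives $T_i,T_j\gtrsim1$.

\emph{Step 3: the derivative.} Only pairs with $j\in G_S$ and $l\in B_S$ contribute in Lemma \ref{lem:cross}. Let $h=1/(\lambda\tau)\lesssim L^{-6}$. Moving $l$ changes each $Z_{j'}/\tau$ by at most $h$, so it changes each $T_{j'}$ and each $1-T_{j'}$ by a factor $1+O(h)$. The two placements in $D_{jl}$ differ only in $Z_j/\tau$, and by exactly $h$. Hence $D_{jl}T_i=-hT_i(\ind{i=j}-T_j)(1+O(h))$, and
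\[
-\tau\frac d{ds}\E_sT_i=\sum_{j\in G_S}\E_s\big[T_i(\ind{i=j}-T_j)V_j\big],\qquad V_j=\sum_{l\in B_S}\frac{\mu(U_j-\theta_l^s)}{\lambda}(\Delta_j-\Delta_l)(1+O(h)).
\]
If $e_j<L^2$, then \eqref{eq:flat} gives $V_j=\Delta_j-\bar\Delta+O(\eta/L)$, where $\bar\Delta=\lambda^{-1}\sum_{l\in B_S}\mu(y-\tth_l)\Delta_l$ does not depend on $j$. In all cases $|V_j|\lesssim\eta w^{1-\alpha}\le\eta g$. Furthermore, $|T_i(\ind{i=j}-T_j)|$ is at most $T_j$, and its sum over $j$ is at most $2T_i$. By \eqref{eq:mom}, replacing every $V_j$ by $\Delta_j-\bar\Delta$ therefore costs
\[
O\big(\eta/(gL)+\eta g^2e^{-cL^2}\big)=O\big(\eta/(gL)\big).
\]
Since $\sum_jT_j=1$, the term $\bar\Delta$ cancels, and
\[
-\tau g\frac d{ds}\E_sT_i=g\sum_{j\ne i}\E_s[T_iT_j](\Delta_i-\Delta_j)+O(\eta/L).
\]
Integrate over $s$ and set $a_{ij}^S=g\int_0^1\E_s[T_iT_j]\,ds$. The required bounds follow from \eqref{eq:mom}.
\end{proof}

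\begin{lemma}\label{lem:stage}
There are constants $s_1,s_2,\kappa$ with the following property. Suppose \eqref{eq:adm} holds, $|\calA|\ge3n/4$, and the errors of the active items lie in an interval of length $\eta$. Then $O(\phi n)$ items retire. With probability at least $1-e^{-3L}$, the new errors of the remaining items lie in an interval of length $(1-\kappa)\eta$, and within distance $\eta$ of the old interval.
\end{lemma}
\begin{proof}
The distances of the far cells from $y_0$ grow by the factor $1+\ell$, and $\log(1/\tau)\le L$. So there are $O(L^3+L/\ell)$ occupied cells. The number of retiring items is at most $\lceil\phi n\rceil+O(q(L^3+L/\ell))=O(\phi n)$. In particular, at least $n/2$ items are grouped.

\emph{Means.} For distinct $i,j\in G$ and $l\in\calA\setminus\{j\}$, both schemes satisfy
\begin{equation}\label{eq:design}
\P[i\in G_S]\lesssim\frac kn,\qquad\P[i,j\in G_S]\gtrsim\frac{kg}{nq},\qquad\P[j\in G_S,\ l\in S]\gtrsim\frac{k^2}{n^2}.
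\end{equation}
Indeed, if $N=k$, two given items are in $S$ with probability of order $k^2/n^2\ge kg/(nq)$. Given this, \eqref{eq:sizes} holds with probability at least $1/2$, by Chebyshev's inequality for hypergeometric variables. If $N=n$, each group is chosen with probability of order $k/n$, and $q\asymp g$. The independent uniform part of $S$ contains $l$ with probability of order $k/n$. With or without conditioning on this, it contains at least $\phi k/4$ ruler items with probability at least $1/2$.

Average Lemma \ref{lem:contest} over the assignment, and apply the mean value theorem to $\Gamma$. By \eqref{eq:design},
\[
\E X_i=\sum_{j\in G\setminus\{i\}}a_{ij}(\Delta_i-\Delta_j)+O(\eta/L),\qquad\E Y_G=\frac1q\sum_{j\in G}\ \sum_{l\in\calA\setminus\{j\}}\omega_{jl}(\Delta_j-\Delta_l),
\]
where $a_{ij}=\frac nk\E[\ind{i,j\in G_S}a_{ij}^S]$ and $\omega_{jl}\asymp\frac n{k^2}\P[j\in G_S,\,l\in S]$ satisfy
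\begin{equation}\label{eq:weights}
a_{ij}\gtrsim\frac1q,\qquad\sum_ja_{ij}\lesssim1,\qquad\omega_{jl}\gtrsim\frac1n,\qquad\sum_l\omega_{jl}\lesssim1.
\end{equation}

\emph{Fluctuations.} The stage has $m'\asymp nd/(kL^2)$ independent, identically distributed users. We have $|X_i|\le n\tau g/k$, and $\E X_i^2\lesssim n\tau^2g/k$ by Lemma \ref{lem:contest} and \eqref{eq:design}.

For $Y_G$, put $p=kq/(ng)\ge k/n$. Then $|Y_G|\lesssim1/p$, and $\P[G_S\ne\emptyset]\le2\E|G_S|/g\lesssim p$. Changing one utility changes $\sum_{j\in G_S}W_j$ by $O(1)$ if the item is in $G_S$, and by $O(g/k)$ otherwise. By the Efron-Stein inequality, this sum has variance $O(g)$ given the assignment. Its conditional means under $\theta^*$ and $\tth$ differ by $O(\eta g)$. Hence $\E Y_G^2\lesssim(1/g+\eta^2)/p$.

By Bernstein's inequality and a union bound, with probability at least $1-e^{-3L}$, for all $i$ and $G$,
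\[
|\bar X_i-\E X_i|\lesssim\tau\sqrt{\frac{gL^3}d}+\frac{\tau gL^3}d,\qquad|\bar Y_G-\E Y_G|\lesssim\sqrt{\frac{L^3}{gd}}+\eta\sqrt{\frac{L^3}d}+\frac{L^3}d.
\]
Both bounds are $O(\eta/L)$. For the second, use $\tau g\ge1$ and $g\le d/L^6$, which give $\eta\ge L^3/\sqrt{gd}\ge L^6/d$.

\emph{Contraction.} On this event the new error of $i\in G$ is $\sum_{l\in\calA}\Pi_{il}\Delta_l+O(\eta/L)$, where
\[
\Pi_{il}=\ind{l=i}\Big(1-s_1\sum_ja_{ij}\Big)+\ind{l\in G\setminus\{i\}}s_1a_{il}-\ind{l\in G}\frac{s_2}q\sum_{l'}\omega_{ll'}+\frac{s_2}q\sum_{j\in G\setminus\{l\}}\omega_{jl}.
\]
Every row of $\Pi$ sums to one. By \eqref{eq:weights}, we can choose $s_1$ and then $s_2$ small enough that the first three terms have a nonnegative sum. The last term is at least $c_1/n$ for a constant $c_1>0$. Thus the rows are probability vectors with a common component of mass at least $c_1/2$. As in Doeblin's argument, the numbers $\sum_l\Pi_{il}\Delta_l$ lie in the old interval and span at most $(1-c_1/2)\eta$. Take $\kappa=c_1/4$, and $L_0$ large enough to absorb the term $O(\eta/L)$.
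\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Index the parameters by the stage number $\nu=0,1,\dots$, and let $\nu_*$ be the first index at which \eqref{eq:adm} fails. Since $g_\nu$ grows geometrically, $\nu_*=O(L)$. The $\phi_\nu$ grow at least geometrically, so $\sum_{\nu<\nu_*}\phi_\nu\lesssim1/L$. Also $\eta_0\ge L/\sqrt d$, so Lemma \ref{lem:pilot} supplies the hypothesis of Lemma \ref{lem:stage} at the first stage. By induction, outside an event of probability $O(Le^{-3L})$, at most $O(n/L)\le n/4$ items ever retire and the conclusion of Lemma \ref{lem:stage} holds at every stage. The exceptional event contributes $O((nd)^{-2})$ to the risk, which is negligible because $\delta_N^{2-\alpha}\ge1/k$.

Let $z$ be the error of an item that is active at the end. Since the $\eta_\nu$ decrease geometrically, an item that retires at stage $\nu$ has error within $O(\eta_\nu)$ of $z$. Projection onto $\Theta_b$ is nonexpansive and ignores shifts along $\ones$. Therefore
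\begin{equation}\label{eq:final}
\frac1n\|\widehat\theta-\theta^*\|_2^2\le\frac1n\|\Delta-z\ones\|_2^2\lesssim\eta_{\nu_*}^2+\sum_{\nu<\nu_*}\phi_\nu\eta_\nu^2.
\end{equation}
Write $\delta=\delta_N$. By \eqref{eq:par},
\[
\eta^2=\frac{L^6\tau^{2-\alpha}}d,\qquad\phi=L^6\Big(\frac{\tau^{-1-\alpha/2}}{\sqrt{Nk}}+\frac{\tau^{-\alpha}}k\Big)\le L^6\Big((\delta/\tau)^{1+\alpha/2}+(\delta/\tau)^\alpha\Big).
\]
For $\nu<\nu_*$, the condition $\phi\le1$ implies $\tau\ge\delta$. Both exponents on the right are at least $2-\alpha$, so $\phi_\nu\eta_\nu^2\le2L^{12}\delta^{2-\alpha}/d$. The sum in \eqref{eq:final} is thus $O(L^{13}\delta^{2-\alpha}/d)$.

At $\nu_*$ there are two possibilities. If $g>d/L^6$, then $\tau^{2-\alpha}\le L^6d^{1-2/\alpha}$, and so $\eta^2\le L^{12}d^{-2/\alpha}$. If $\phi>1/L$, then $\tau\le2L^7\delta$, because both exponents are at least one, and so $\eta^2\lesssim L^{13}\delta^{2-\alpha}/d$. Substituting into \eqref{eq:final} and using $L\lesssim\log(nd)$ completes the proof.
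\end{proof}

\begin{thebibliography}{99}

\bibitem{HOX14} B.~Hajek, S.~Oh, and J.~Xu, ``Minimax-optimal inference from partial rankings,'' in \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1406.5638.

\bibitem{AS16} A.~Alptekino\u{g}lu and J.~H. Semple, ``The exponomial choice model: A new alternative for assortment and price optimization,'' \emph{Operations Research}, vol.~64, 2016.

\bibitem{NOS17} S.~Negahban, S.~Oh, and D.~Shah, ``Rank centrality: Ranking from pairwise comparisons,'' \emph{Operations Research}, vol.~65, 2017.

\bibitem{KO16} A.~Khetan and S.~Oh, ``Data-driven rank breaking for efficient rank aggregation,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{HX25} R.~Han and Y.~Xu, ``A unified analysis of likelihood-based estimators in the Plackett--Luce model,'' \emph{Annals of Statistics}, 2025.

\bibitem{FHLX26} S.~Fang, R.~Han, Y.~Luo, and Y.~Xu, ``Recent advances in the Bradley--Terry model: theory, algorithms, and applications,'' arXiv:2601.14727, 2026.

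\bibitem{Shah16} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright, ``Estimation from pairwise comparisons: Sharp minimax bounds with topology dependence,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{APX12} H.~Azari Soufiani, D.~C. Parkes, and L.~Xia, ``Random utility theory for social choice,'' in \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem{SG20} A.~Saha and A.~Gopalan, ``Best-item learning in random utility models with subset choices,'' arXiv:2002.07994, 2020.

\bibitem{AMM26} D.~Alovisetti, M.~Mussi, and A.~M. Metelli, ``Learning a ranking from human feedback in log-concave random utility models,'' arXiv:2610.07973, 2026.

\bibitem{VY17} M.~Vojnovi\'c and S.-Y. Yun, ``Parameter estimation for Thurstone choice models,'' arXiv:1705.00136, 2017.

\bibitem{IH81} I.~A. Ibragimov and R.~Z. Has'minskii, \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.

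\bibitem{HS67} J.~H\'ajek and Z.~\v{S}id\'ak, \emph{Theory of Rank Tests}. Academia, 1967.

\bibitem{BR97} P.~J. Bickel and Y.~Ritov, ``Local asymptotic normality of ranks and covariates in transformation models,'' in \emph{Festschrift for Lucien Le Cam}. Springer, 1997.

\bibitem{JM90} A.~Janssen and D.~M. Mason, \emph{Non-Standard Rank Tests}. Springer, 1990.

\bibitem{McF89} D.~McFadden, ``A method of simulated moments for estimation of discrete response models without numerical integration,'' \emph{Econometrica}, vol.~57, 1989.

\bibitem{GL95} R.~D. Gill and B.~Y. Levit, ``Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\end{thebibliography}
\end{document}
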